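# Wide fully connected networks need quadratically many samples to learn coset equality

Claude

*Autonomous unpublished manuscript*

## Abstract

The coset equality function tests whether a Boolean vector indexed by a group of order $n$ is constant on the cosets of a subgroup. Kiani and Nguyen showed that a group convolutional network learns it from $O(1)$ samples. For fully connected networks (FCNs), they proved an $\Omega(n)$ lower bound and observed about $n^2$ in experiments. We ask what the second factor of $n$ counts. No argument from the symmetry of training alone can produce it, and we show that for networks of near-maximal margin it counts hidden units. For subgroups of bounded size and at every fixed depth, such FCNs of width $W$ reach classification error $\varepsilon$ with sample complexity $\tilde\Theta(n\min\{W,n\}/\varepsilon)$. The lower bound also holds for every global minimizer of the exponential loss with any amount of weight decay. For the architecture of Kiani and Nguyen and small constant $\varepsilon$, the sample complexity is exactly $\Theta(n^2)$.

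## 1 Introduction

Convolutional architectures often need less data than fully connected networks (FCNs). The standard proof of such a separation, due to Ng [14], observes that FCN training commutes with permutations or rotations of the input, and then proves a lower bound for every algorithm with that symmetry. This method gives $\Omega(n^2)$ bounds for some targets in dimension $n$ [12, 20], and it underlies the separations in [1, 11]. Kiani and Nguyen [10] applied it to the coset equality function of a group $G$ of order $n$ and a subgroup $H$. Their group convolutional network (G-CNN) needs $O(1)$ samples and their FCN needs $\Omega(n)$, but their FCN experiments scale as $n^2$.

Here, we ask what the second factor of $n$ counts. In those experiments, the group order, the number of cosets and the network width all grow together. We separate the three for FCNs that maximize the margin up to a constant factor, and find that the factor is the width, up to a ceiling of $n$. For bounded $|H|$ and every fixed depth, the sample complexities at error $\varepsilon$ are as follows.

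| Learner | Samples |
|---|---|
| An algorithm equivariant to all invertible linear maps | $O(n/\varepsilon)$ |
| FCN of width $\log n\lesssim W\le n$ | $\tilde\Theta(nW/\varepsilon)$ |
| FCN of width $W\ge n$ | $\tilde\Theta(n^2/\varepsilon)$ |

Widening the network thus costs samples on a noiseless task, and tuning the weight decay does not avoid this. The last row persists, for sufficiently wide networks, when there are only $n^{\alpha}$ cosets for any fixed $\alpha>0$. The first row then drops to $O(n^\alpha/\varepsilon)$. Hence the sample complexity of an FCN can be an arbitrarily large power of the best bound that equivariance can give.

The closest lower bounds we know concern two-layer networks and squared error. Ardeshir, Hsu and Sanford [2] show that minimum-norm interpolation fails on parity with $o(n^2/\sqrt{\log n})$ samples. Parkinson et al. [15] prove depth separations along the whole regularization path. We adopt their strategy of comparing the cost of memorizing with the cost of learning. That comparison alone does not bound classification error, since a network whose norm is spent mostly on memorization can still classify well [8]. We overcome this by making one class rare, in the spirit of the linear analysis of minority groups in [16]. Our memorizing network refines the Hermite construction of Bubeck et al. [6], which fits most points and loses logarithms in the weight. Tong and Pehlevan [18] study equality tests with independently drawn unequal inputs, and find that feature learning is efficient there. The negative examples of [10] are instead two bits away from positive ones.

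## 2 Notation and problem setting

Let $n=|G|$, $h=|H|\ge2$ and $d=n/h$. We fix a depth $L\ge2$, a tolerance $B\ge1$ and an integer $A\ge2$. The positive constants $c,K$, and those hidden by $\lesssim$, depend only on $L,B,A$ and may change between occurrences. We assume throughout that $n\le d^A$ and that $d$ is sufficiently large. Vector norms are Euclidean unless marked, and $\sigma(t)=\max\{t,0\}$.

**Definition 2.1** (Algorithmic equivariance [10, 12])**.** An algorithm $\mathcal A$ is equivariant to a group of matrices if $\mathcal A(\{(Ux_i,y_i)\})(Ux)=\mathcal A(\{(x_i,y_i)\})(x)$ for every $U$ in the group.

**Target function.** Let $V\subset\mathbb R^G$ be the $d$-dimensional space of vectors that are constant on each left coset of $H$. An input $x\in\{\pm1\}^G$ has label $+1$ if $x\in V$ and label $-1$ otherwise. A sample consists of $m$ independent labelled inputs $(x_i,y_i)$.

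**Distribution.** Our upper bounds hold for every distribution. The lower bounds use the two classes from the experiments of [10]. The positive class $P_+$ is uniform on $V\cap\{\pm1\}^G$. For the negative class $P_-$, draw $z\sim P_+$ and two uniform positions $g,g'$, condition on $z_g\ne z_{g'}$, and exchange these two entries to obtain $z'$. We write $P_\pi=(1-\pi)P_++\pi P_-$.

After conditioning, $g$ and $g'$ are each uniform. If $z$ has $t$ positive cosets, its density relative to $P_+$ is
$$\frac{t(d-t)}{d(d-1)/4}\le\frac d{d-1}.\tag{1}$$

**FCN structure.** An FCN has weight matrices $\mathbf W_1,\dots,\mathbf W_L$, biases, ReLU activations and a scalar affine output. The first hidden layer has $W\ge2$ units, and the others have between $1$ and $W$. The network of [10] has $L=3$ and $W=2n$. We use $f$ for both a network and its function, and define its *cost* as
$$C(f)=\prod_{l=1}^L\|\mathbf W_l\|_F .$$
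For $s\ge0$ and $b\in\mathbb R$, the network $sf+b$ has cost $sC(f)$.

The *weight* of a two-layer network $\sum_ja_j\sigma(w_j\cdot x+b_j)+b$ is $\sum_j|a_j|\|w_j\|$. Both cost and weight bound the Lipschitz constant. On the cube, a two-layer network with at most $W$ units is computed by an FCN whose cost is at most that weight. To see this, rescale so that $|a_j|=\|w_j\|$, and pass the output, shifted to be positive, through one unit of each later layer.

**Loss function.** As in [10], the training loss is $\hat\ell(f)=\frac1m\sum_ie^{-y_if(x_i)}$. The margin is $\gamma(f)=\min_iy_if(x_i)$.

**Definition 2.2** (Optimal networks)**.** Compare $f$ with all networks $f'$ of the same architecture that have $C(f')\le C(f)/B$. We call $f$ *margin-optimal* if $\gamma(f)>0$ and $\gamma(f)\ge\gamma(f')$ for all such $f'$. We call it *loss-optimal* if $\hat\ell(f)\le\hat\ell(f')$ for all such $f'$. It is *optimal* if it is either. If the sample has only one label, constant networks of that sign count as margin-optimal.

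Margin optimality says that $\gamma(f)/C(f)$ is within a factor $B$ of its maximum. Loss optimality covers every global minimizer of
$$\hat\ell(f)+\lambda\sum_l\|\mathbf W_l\|_F^2$$
for every $\lambda>0$. Indeed, the penalty is at least $\lambda LC(f)^{2/L}$, with equality after balancing the layers.

The *sample complexity* $m^*(\varepsilon)$ is the least $m_0$ with the following property. For every $m\ge m_0$ and every input distribution, with probability at least $9/10$, all margin-optimal networks have classification error at most $\varepsilon$.

## 3 Main results

Theorems 3.4 and 3.9 below show that, for $W\ge K\ln n$ and $d^{-A}\le\varepsilon\le c$,
$$\frac c\varepsilon\min\Big\{n^2,\frac{dW}{\ln n}\Big\}\ \le\ m^*(\varepsilon)\ \le\ \frac{K\ln^3n}{\varepsilon}\min\{n^2,nW\}.\tag{2}$$
The two sides match up to logarithms for all these widths when $h$ is bounded, and for every $h$ when $W\ge n^2/d$. We first explain why the method of [10] cannot give the left side.

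### 3.1 An equivariant algorithm learns with $O(d)$ samples

We use the classical closure algorithm [9].

**Proposition 3.1.** *Let $\mathcal A$ predict $+1$ exactly on the linear span of the positive examples. Then $\mathcal A$ is equivariant to all invertible matrices, and its expected error is at most $d/(m+1)$ under every distribution.*

*Proof.* Invertible maps preserve membership in a span. The span lies in $V$, so negative inputs are always classified correctly. Among $m+1$ examples, at most $d$ positive ones lie outside the span of the other positive ones. By exchangeability, the last example is among them with probability at most $d/(m+1)$. □

### 3.2 FCN learns with $\tilde O(n\min\{W,n\})$ samples

We bound the cost of the target, and then show that networks of small cost generalize.

**Lemma 3.2.** *Two hidden units suffice to classify the whole cube with margin $1$. With $n$ hidden units, this is possible with weight $O(\sqrt n)$.*

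*Proof.* Let $w$ be a standard Gaussian vector in $V^\perp$. It is orthogonal to every positive input and, almost surely, to no negative input. So $1-t|w\cdot x|$ proves the first claim for large $t$.

A negative input $x$ has squared distance at least $4(h-1)/h\ge2$ from $V$. Hence $\mathbb P[|w\cdot x|\le2^{-10}]\le2^{-10}$. Take $R=\lfloor n/2\rfloor$ independent copies $w_j$. The probability that some negative input has $|w_j\cdot x|\le2^{-10}$ for at least half of the indices is at most $2^n2^R2^{-5R}<1/2$. Also, $\frac1R\sum_j\|w_j\|\le2\sqrt n$ with probability at least $1/2$. For some outcome, therefore, $1-\frac{2^{12}}R\sum_j|w_j\cdot x|$ proves the second claim. □

**Lemma 3.3.** *Let $M\ge1$, $m\ge2$ and $0<\delta\le1/2$. Under any distribution, with probability at least $1-\delta$, every depth-$L$ network with $C(f)\le M/\sqrt n$ satisfies*
$$\mathbb P[yf(x)\le\tfrac12]\le\frac{\#\{i:y_if(x_i)<1\}}m+K\sqrt{\frac{M^2+\ln(1/\delta)}m}.\tag{3}$$
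*Those with $\gamma(f)\ge1$ also have error at most $K(M^2\ln^3m+\ln(1/\delta))/m$.*

*Proof.* We adapt the induction of [13] to unpenalized biases. Let $\mathcal F_l$ consist of the functions $f-f(0)$, where $f$ has depth $l$, arbitrary widths and cost at most $1$. For independent uniform signs $\xi_i$, put
$$\mathcal R_l=\mathbb E\sup_{f\in\mathcal F_l}\Big|\sum_i\xi_if(x_i)\Big|.$$
Then $\mathcal R_1\le\sqrt{nm}$.

A depth-$l$ network is $f=\sum_ja_j\sigma(f_j)+b$, where $\sum_j|a_j|C(f_j)\le C(f)$ by Cauchy–Schwarz. So $\mathcal F_l$ lies in the absolutely convex hull of the functions $\sigma(f'+\beta)-\sigma(\beta)$, with $f'\in\mathcal F_{l-1}$ and $\beta\in\mathbb R$. Since $|f'|\le\sqrt n$ on the cube, we may restrict to $|\beta|\le\sqrt n$. The contraction inequality gives
$$\mathcal R_l\le2(\mathcal R_{l-1}+\sqrt{nm})+\sqrt{nm},$$
and hence $\mathcal R_L\le2^{L+1}\sqrt{nm}$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Since $|f-f(0)|\le M$ on the cube, shifting $f$ to clip $f(0)$ to $[-M-1,M+1]$ does not change $\phi(yf(x))$. The clipped class has worst-case Rademacher complexity $\mathfrak R\lesssim M/\sqrt m$.

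Two standard bounds now apply, each uniformly over the class with probability $1-\delta/2$. By [4], $\mathbb E\phi(yf)$ exceeds its empirical mean by at most $K(\mathfrak R+\sqrt{\ln(1/\delta)/m})$. By [17, Theorem 1], it is at most $K(\mathfrak R^2\ln^3m+\ln(1/\delta)/m)$ when the empirical mean is zero. □

**Theorem 3.4.** *For $d^{-A}\le\varepsilon\le1/2$, we have $m^*(\varepsilon)\lesssim n\min\{W,n\}\ln^3n/\varepsilon$. If $W\ge n$, then also $m^*(\varepsilon)\lesssim n^2/\varepsilon^2$.*

*Proof.* Suppose $W\le n$. ReLU networks with $P$ parameters and $L$ layers have VC dimension $D=O(PL\ln P)$ [3], and here $P\lesssim nW$. With probability $9/10$, every classifier in such a class that fits $m\ge KD\ln(2/\varepsilon)/\varepsilon$ examples has error at most $\varepsilon$ [5]. Margin-optimal networks fit the sample.

Suppose $W\ge n$, and let $f$ be margin-optimal. Comparing $f$ with a multiple of the network of Lemma 3.2 gives $C(f)/\gamma(f)\lesssim\sqrt n$. Apply both parts of Lemma 3.3 to $f/\gamma(f)$ with $M=Kn$. □

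### 3.3 FCN requires $\tilde\Omega(\min\{dW,n^2\})$ samples

The proof has two parts. We first show that if some network memorizes the negative examples cheaply, then every optimal network labels almost all negative inputs as positive. We then construct such a network.

The starting point is that noticing a swap costs $\Omega(\sqrt n)$ at any depth.

**Lemma 3.5.** *For the pair $(z,z')$ defining $P_-$, every FCN satisfies $\mathbb E(f(z)-f(z'))^2\le16C(f)^2/n$.*

*Proof.* We have $z-z'=\pm2(e_g-e_{g'})$, where $g$ and $g'$ are each uniform. Thus $\mathbb E\|\mathbf W_1(z-z')\|^2\le16\|\mathbf W_1\|_F^2/n$. The rest of the network has Lipschitz constant at most $\prod_{l\ge2}\|\mathbf W_l\|_F$. □

**Lemma 3.6.** *For each $K_1\ge1$ there is $c_1>0$, depending only on $K_1,L,B$, with the following property. Let $\pi\le1/2$ and $d\le k\le c_1\min\{m,n^2\}$. With probability at least $1-e^{-d}$, a sample from $P_\pi$ satisfies this implication: if it has at most $3k$ negative examples, and some FCN $f_0$ has $\gamma(f_0)\ge1$ and $C(f_0)\le K_1\sqrt{k/n}$, then every optimal network has $P_-[f>0]\ge0.99$.*

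*Proof.* Let $f$ be optimal. Put $C_0=K_1\sqrt{k/n}$, $s=C(f)/(BC_0)$ and $\beta=3k/m$. Every network $sf_0+b$ has cost at most $C(f)/B$.

If $f$ is margin-optimal, it follows that $\gamma(f)\ge s$. If $f$ is loss-optimal, the choice $b=\frac12\ln(1/\beta)$ gives
$$\hat\ell(f)\le e^{-s}(e^{-b}+\beta e^b)=2\sqrt\beta\,e^{-s}.$$
In this case, at most a $2\sqrt\beta$ fraction of the sample has $y_if(x_i)\le s$.

If $s=0$, then $f$ is constant. It is correct on most of the sample, so it is positive and we are done. Otherwise, $\tilde f=f/s$ has cost $BC_0$. Apply (3) with $M=BK_1\sqrt k$ and $\delta=e^{-d}$. Since $\pi\le1/2$, we obtain
$$P_+[\tilde f\le\tfrac12]\lesssim K_1\sqrt{k/m}.$$
If $\tilde f(z')\le0$, then $\tilde f(z)\le\frac12$ or $|\tilde f(z)-\tilde f(z')|\ge\frac12$. By (1), Lemma 3.5 and Markov's inequality,
$$P_-[f\le0]\le2P_+[\tilde f\le\tfrac12]+\frac{64B^2C_0^2}n\lesssim K_1\sqrt{\frac km}+K_1^2\frac k{n^2}.$$
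This is at most $0.01$ when $c_1$ is small. □

The memorizing network will be an average of small random blocks. As in [6], each block perturbs a Gaussian weight vector by a Hermite-weighted sum of the data. Our blocks are built from bounded ramps, which lets us control every training point without losing logarithms in the weight.

**Lemma 3.7.** *Let $u_1,\dots,u_m\in\mathbb R^d$ be unit vectors. Put $\rho_{ij}=u_i\cdot u_j$ and $\rho=\max_{i\ne j}|\rho_{ij}|$, and suppose that $m\rho^p\le1$ for $p=9A$. Let $r\in\mathbb R^m$ and $\kappa>0$ satisfy*
$$\max_i\sum_jr_j^2\rho_{ij}^2\le\kappa,\qquad\|r\|^2\le\kappa d.$$
*Then there is a random two-layer network $Z$ with at most $K$ units and expected weight at most $K\sqrt{\kappa d}$, such that $|Z|\le K\sqrt\kappa$ everywhere and*
$$|\mathbb EZ(u_i)-r_i|\le\frac{|r_i|}{32}+\frac{K\sqrt\kappa}m\quad\text{for all }i.\tag{4}$$

*Proof.* **Step 1: a profile with vanishing moments.** Let $q=2p$, let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $a,a'$ be independent standard Gaussians. Choose $s_0$ larger than every zero of $\mathrm{He}_q$, and set
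$$\psi(s)=\sigma(s-s_0)-\sigma(s-s_0-1).$$
Then $0\le\psi\le1$ and $\mu:=\mathbb E[\psi'(a)\mathrm{He}_q(a)]>0$.

Fix distinct $t_0,\dots,t_q\in(0,\frac12]$. Solving a Vandermonde system gives coefficients $\alpha_l$ with $\sum_l\alpha_lt_l^j=0$ for $0\le j<q$, and $\sum_l\alpha_lt_l^q=1/\mu$. Define
$$\Psi(a,b)=\sum_l\alpha_l\,\mathbb E_{a'}\psi\Big(t_la+\sqrt{1-t_l^2}\,a'+b\Big).$$
By Gaussian smoothing, each derivative of $\Psi$ is bounded. For standard Gaussians $a,\zeta$ with correlation $t$, we have $\mathbb E[\mathrm{He}_j(a)\mid\zeta]=t^j\mathrm{He}_j(\zeta)$. Consequently,
$$\mathbb E[a^j\Psi(a,b)]=0\quad(j<q,\ b\in\mathbb R),\qquad\mathbb E[\mathrm{He}_q(a)\,\partial_b\Psi(a,0)]=1.\tag{5}$$

**Step 2: the block.** Let $w,w'$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $\eta=\tau/\sqrt\kappa$, where the constant $\tau\in(0,1]$ is chosen at the end. Until then, implicit constants do not depend on $\tau$. Set
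$$v=\eta\sum_jr_j\mathrm{He}_q(w\cdot u_j)u_j,\qquad Z(u)=\frac1\eta\sum_l\alpha_l\,\psi\Big(\big(t_lw+\sqrt{1-t_l^2}\,w'+v\big)\cdot u\Big).$$
For $p\le s\le q$ and any real $\beta_j$, the assumption $m\rho^p\le1$ gives
$$\mathbb E\Big(\sum_j\beta_j\mathrm{He}_s(w\cdot u_j)\Big)^2=s!\sum_{j,j'}\beta_j\beta_{j'}\rho_{jj'}^s\le2\,s!\sum_j\beta_j^2.\tag{6}$$
Applying (6) to each coordinate gives $\mathbb E\|v\|^2\lesssim\eta^2\|r\|^2\le d$. Thus $Z$ has $2q+2$ units, $|Z|\lesssim1/\eta$, and its expected weight is $O(\sqrt d/\eta)$.

Fix $i$, and write $w=au_i+w^\perp$ with $w^\perp\perp u_i$. Averaging over $w'$ gives
$$\mathbb EZ(u_i)=\frac1\eta\,\mathbb E\,\Psi\big(a,\ N(a)+\eta r_i\mathrm{He}_q(a)\big),\tag{7}$$
where
$$N(t)=\eta\sum_{j\ne i}r_j\rho_{ij}\mathrm{He}_q(t\rho_{ij}+w^\perp\cdot u_j).$$

**Step 3: the other points contribute little.** For $0\le s\le p$,
$$N^{(s)}(a)=\frac{\eta\,q!}{(q-s)!}\sum_{j\ne i}r_j\rho_{ij}^{s+1}\mathrm{He}_{q-s}(w\cdot u_j).$$
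By (6), its $L^2$ norm is $O(\tau\rho^s)$. The same holds for its $L^{2p}$ norm, because Gaussian hypercontractivity gives $\|Q\|_{L^{2p}}\le(2p-1)^{q/2}\|Q\|_{L^2}$ for polynomials $Q$ of degree at most $q$.

Let $M_s=(\mathbb E_aN^{(s)}(a)^2)^{1/2}$, which depends only on $w^\perp$. Jensen's inequality, and expansion of $N^{(s)}$ in the Hermite basis, give respectively
$$\|M_s\|_{L^{2p}}\lesssim\tau\rho^s,\qquad|N^{(s)}(t)|\lesssim(1+|t|)^qM_s\quad(t\in\mathbb R).$$

For fixed $a$ and $w^\perp$, expand $t\mapsto\Psi(a,N(t))$ at $0$ to order $p-1$, and evaluate at $t=a$. The Taylor polynomial is a sum of terms $a^j\partial_b^l\Psi(a,N(0))$ with $j<p$, each multiplied by a function of $w^\perp$. These terms have mean zero over $a$, as we see by differentiating the first identity of (5) in $b$.

By the chain rule, the remainder is at most
$$K(1+|a|)^{p+pq}\sum M_{s_1}\cdots M_{s_l},$$
where the sum runs over positive integers with $s_1+\dots+s_l=p$. Independence of $a$ and $w^\perp$, together with Hölder's inequality, now gives
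$$|\mathbb E\Psi(a,N(a))|\lesssim\tau\rho^p\le\tau/m.\tag{8}$$

**Step 4: the point itself contributes $r_i$.** Expanding (7) in its second argument gives
$$\mathbb EZ(u_i)=\frac1\eta\mathbb E\Psi(a,N(a))+r_i\,\mathbb E[\mathrm{He}_q(a)\,\partial_b\Psi(a,N(a))]+O(\eta r_i^2).$$
The first term is $O(\sqrt\kappa/m)$ by (8). The second is $r_i(1+O(\tau))$, by (5) and $\|N(a)\|_{L^2}\lesssim\tau$. The third is $O(\tau|r_i|)$, since $r_i^2\le\kappa$. A small constant $\tau$ gives (4). □

**Lemma 3.8.** *Let $d\le m\le d^{3A}$, and suppose that $k:=\max\{d,\pi m\}\le cn^2$. With probability at least $1-2/d$, a sample from $P_\pi$ has at most $3k$ negative examples and is classified with margin at least $1$ by a two-layer network with $O((k/d)\ln n)$ units and weight $O(\sqrt{k/n})$.*

*Proof.* Let $\bar x\in\mathbb R^d$ be the vector of coset averages of $x$. Put $u_i=\bar x_i/\|\bar x_i\|$, and let $J$ index the negative examples. For a positive example, $\bar x$ consists of independent uniform signs. For a negative example, condition on the swapped positions and their values. Then two entries of $\bar x$ equal $\pm(1-2/h)$, and the rest are independent uniform signs. In both cases,
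$$1-8/n\le\|\bar x\|^2/d\le1.\tag{9}$$

Fix $j\ne i$ and condition also on $x_i$. Then $d\rho_{ij}^2\le2(|X|+\sqrt2)^2\le4X^2+8$, where $X$ is a Rademacher sum of variance at most $1$. Since $\mathbb Ee^{X^2/4}\le\sqrt2$,
$$\mathbb E\big[e^{d\rho_{ij}^2/16}\,\big|\,x_i,y_j\big]\le3.\tag{10}$$
A union bound gives $d\rho^2\le16\ln(3m^3)$ with probability at least $1-1/m$. In that case $\rho\le d^{-1/3}$, so $m\rho^{9A}\le1$.

By (10) and conditional independence, the variable $Y=\frac d{16}\sum_{j\in J\setminus\{i\}}\rho_{ij}^2$ satisfies $\mathbb Ee^Y\le(1+2\pi)^m\le e^{2k}$. The same bound holds for $Y=|J|$. So, except with probability $(m+1)e^{-k}\le1/d$,
$$|J|\le3k,\qquad\max_i\sum_{j\in J}\rho_{ij}^2\le1+48k/d.$$

Apply Lemma 3.7 with $r=\mathbf 1_J$ and $\kappa=49k/d$. The right side of (4) is at most $1/16$. Average $\lceil K\kappa\ln m\rceil$ independent blocks. Hoeffding's inequality for the values and Markov's inequality for the weight show that some outcome $F$ satisfies
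$$\max_i|F(u_i)-\mathbf 1_J(i)|\le\tfrac18,\qquad\operatorname{weight}(F)\lesssim\sqrt k.\tag{11}$$

By (9), replacing $u_i$ with $\bar x_i/\sqrt d$ changes $F$ by $O(\sqrt k/n)$, which is at most $1/8$. Hence $f_0(x)=2-4F(\bar x/\sqrt d)$ has margin at least $1$. The linear map $x\mapsto\bar x/\sqrt d$ has norm $1/\sqrt n$, so $f_0$ has weight $O(\sqrt{k/n})$. □

**Theorem 3.9.** *There is $c>0$ with the following property. Let $d^{-A}\le\pi\le c$, $W\ge c^{-1}\ln n$, and*
$$\frac dc\le m\le\frac c\pi\min\Big\{n^2,\frac{dW}{\ln n}\Big\}.$$
*With probability at least $1-3/d$ over a sample from $P_\pi$, every optimal network misclassifies at least $99\%$ of the negative class. In particular, this holds simultaneously for all global minimizers at all weight decay strengths $\lambda>0$.*

*Proof.* The hypotheses give $m\le d^{3A}$ and
$$k:=\max\{d,\pi m\}\le c\min\{m,\ n^2,\ dW/\ln n\}.$$
For small $c$, the network of Lemma 3.8 has at most $W$ units. It is therefore an FCN of cost $O(\sqrt{k/n})$, and Lemma 3.6 applies. □

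These networks have error at least $0.99\pi$. Taking $\pi=2\varepsilon$ gives the left side of (2).

## 4 Comparison with the numerical experiments

The experiments of [10] use a dihedral group with $h=2$, an FCN with $L=3$ and $W=2n$, and balanced classes. For this architecture, (2) loses logarithms. We first remove them.

**Theorem 4.1.** *Suppose that $h\le A$ and $W\ge n$. There is a constant $\pi>0$ such that, with probability $1-O(1/d)$ over $m=n^2$ examples from $P_\pi$, every optimal network misclassifies at least $99\%$ of the negative class. Consequently, $m^*(\varepsilon)=\Theta(n^2)$ for every fixed $\varepsilon\le\pi/2$.*

*Proof.* We replace the single average in Lemma 3.8 by a sequence of corrections. Implicit constants below do not depend on $\pi$.

As in that lemma, with probability $1-2/d$ we have $|J|\le3\pi m$ and $d\rho^2\le16\ln(3m^3)$. Given $x_i$, the variables $(d\rho_{ij}^2)^2$ for $j\ne i$ are independent, and their means are bounded by (10). Truncate them at $(16\ln(3m^3))^2$ and apply Hoeffding's inequality. With probability $1-O(1/d)$, we also obtain
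$$\sum_j\rho_{ij}^4\le1+Km/d^2\lesssim1\quad\text{for all }i.$$

Write $\|r\|_*=(\frac1m\sum_ir_i^4)^{1/4}$, and suppose that $\|r\|_*\le\nu$. By Cauchy–Schwarz, Lemma 3.7 applies with $\kappa=K\nu^2n$. Let $F$ be the average of $R=\lceil K'\sqrt\nu\,n\rceil$ independent blocks, and identify $F$ with its vector of values on the $u_i$. Its expected weight is $O(\nu n)$, and (4) gives $\|\mathbb EF-r\|_*\le\nu/4$.

The fluctuation $\zeta=F-\mathbb EF$ satisfies $\mathbb E\zeta_i^8\lesssim(\kappa/R)^4$ by Hoeffding's inequality. Let $\zeta'$ retain only the entries with $|\zeta_i|>\sqrt\nu$. Since $|\zeta_i'|\le\zeta_i^2/\sqrt\nu$, a large constant $K'$ ensures
$$\mathbb E\|\zeta'\|_*\le\frac{K\kappa}{R\sqrt\nu}\le\frac\nu{12}.$$
By Markov's inequality, some outcome has weight $O(\nu n)$ and $\|\zeta'\|_*\le\nu/4$. For that outcome,
$$r-F=r'+r'',\qquad\|r'\|_*\le\nu/2,\qquad\|r''\|_\infty\le\sqrt\nu.$$

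Start from $r=\mathbf 1_J$ and $\nu_0=(3\pi)^{1/4}$, and repeat the construction on $r'$, halving $\nu$ each time. After $O(\ln n)$ rounds, $\|r'\|_\infty\le m^{1/4}\|r'\|_*\le1/16$. The sum of the resulting networks has $O(\sqrt{\nu_0}\,n+\ln n)$ units and weight $O(\nu_0n)$. It approximates $\mathbf 1_J$ uniformly within $4\sqrt{\nu_0}+1/16$.

For small $\pi$, this network has at most $n$ units and satisfies (11) with $k=\nu_0^2n^2$. The last step of Lemma 3.8 converts it into an FCN with margin at least $1$ and cost $O(\sqrt{k/n})$. Since $|J|\le3k$, Lemma 3.6 applies. Theorem 3.4 supplies the matching upper bound. □

For balanced classes, we prove a lower bound on the test loss $\ell(f)=\mathbb Ee^{-yf(x)}$ rather than on the classification error.

**Theorem 4.2.** *Let $d\le m\le c\min\{n^2,dW/\ln n\}$. With probability at least $1-2/d$ over a sample from $P_{1/2}$, every optimal network satisfies*
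$$\ell(f)\ge(1-1/d)\,\hat\ell(f)^{K\sqrt m/n}.$$

*Proof.* Lemma 3.8 gives an FCN $f_0$ with margin at least $1$ and cost at most $C_0=K\sqrt{m/n}$. Compare $f$ with $sf_0$, where $s=C(f)/(BC_0)$. Either kind of optimality gives $\hat\ell(f)\le e^{-s}$, so $C(f)\le BC_0\ln(1/\hat\ell(f))$. By (1), convexity of the exponential and Lemma 3.5,
$$\ell(f)\ge\Big(1-\frac1d\Big)\mathbb E\,\frac{e^{-f(z)}+e^{f(z')}}2\ge\Big(1-\frac1d\Big)e^{-2C(f)/\sqrt n}.$$
Substituting the bound on $C(f)$ finishes the proof. □

In this range, if $m=o(n^2)$, an optimal network with any fixed training loss has test loss at least $1-o(1)$. The zero function has test loss $1$.

## 5 Discussion

The symmetry of training accounts for only order $d$ samples on coset equality. An optimal FCN needs more because it can memorize $k$ negative examples with about $k/d$ units and cost about $\sqrt{k/n}$, whereas testing the cosets costs about $\sqrt n$. Memorization wins until it runs out of units, at $k\approx dW$, or stops being cheaper, at $k\approx n^2$. The width $2n$ used in [10] lies where these two scales meet. The results have three main limitations.

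- They concern global optimizers, up to the factor $B$. Gradient methods are biased toward large margins in some regimes [7], but need not reach a global optimum [19]. We prove no bound for the trajectories of SGD or Adam, and do not claim that narrow networks are easy to train.
- The lower bounds on classification error make the negative class a small fraction of the data, although a constant fraction suffices. For balanced classes we bound only the exponential loss, and the classification error remains open.
- When $|H|$ grows and the network is narrow, (2) leaves a gap between $dW$ and $nW$.

Repeating the dihedral experiment with the width varied independently of the group would test whether gradient training follows the same law.
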